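# How Much Can Skewness Slow Natural Gradient Descent? The Sharp Exponents 1/8 and (√3−1)/8

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dually flat family, idealized natural gradient descent (NGD) traces the mixture geodesic on the forward Kullback–Leibler (KL) objective and the exponential geodesic on the reverse objective. Sharon and Kuhnle (2026) proved that the first path is at most $e^{\kappa D/2}$ times as long as the Fisher–Rao distance, where $\kappa$ is the skewness of the family and $D$ its diameter. We determine how far this bound can be improved. (I) For every value of $\kappa D$, the worst ratio lies between $1$ and $2.63$ times $\sinh(\kappa D/8)/(\kappa D/8)$. The upper bound holds in all dimensions, even with $D$ replaced by the endpoint distance $\delta$, and the lower bound needs only two parameters. (II) Choosing the better KL objective does not remove the exponential loss. The worst ratio becomes $\Theta\big(e^{(\sqrt3-1)\kappa\delta/8}/(\kappa\delta)\big)$ and is realized by five-parameter exponential families. More generally, we find the whole trade-off between the two path lengths, up to an additive constant in $\kappa\delta$. The lower bounds carry over to step counts under any fixed KL cap.

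## 1 Introduction

Natural gradient descent (NGD) moves in the direction of steepest descent for the Fisher metric (Amari 1998). Locally steepest steps, however, need not add up to a short path. In an exponential family, the flow from $p$ that minimizes $\mathrm{KL}(q\Vert\cdot)$ follows the mixture geodesic, and the flow that minimizes $\mathrm{KL}(\cdot\Vert q)$ follows the exponential geodesic (Fujiwara and Amari 1995). Write $L_m,L_e$ for the Fisher lengths of these paths and $\delta$ for the Fisher–Rao distance. We study the inefficiency ratios

$$R_m(p,q)=\frac{L_m}{\delta(p,q)},\qquad R_e(p,q)=\frac{L_e}{\delta(p,q)}.$$

Sharon and Kuhnle (2026, Theorem 3.5) proved the dimension-free bound $R_m\le e^{\kappa D/2}$, where $\kappa$ is the norm of the Amari–Chentsov tensor and $D$ is the diameter. Their examples are much milder: a constant for categorical families and $\Theta(\sqrt{\log d})$ for $d$-dimensional scale products. This leaves open whether exponential growth occurs, and at what rate.

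**How large can the ratios be?** The answer depends on the scale-free distance $\tau=\kappa\,\delta(p,q)$. For $\tau\ge1$ we prove:

- **(I) One objective.** The worst case of $R_m$ is $\Theta(e^{\tau/8}/\tau)$.
- **(II) The better objective.** The worst case of $\min(R_m,R_e)$ is $\Theta(e^{(\sqrt3-1)\tau/8}/\tau)$.

All implied constants are absolute. The example for (I) is the Legendre dual of a familiar one, the geometric path between two normal distributions (Gelman and Meng 1998). We show that no family, in any dimension, is worse by more than a factor $2.63$. For (II), the natural candidate is the product of that example with its dual, which gives exponent $1/(8\sqrt2)$. A coupled construction does strictly worse, and we prove that it is extremal.

**Operational meaning.** Under a fixed KL cap per step, NGD needs exponentially many steps in $\delta$ on these examples, whereas $O(1+\delta)$ capped steps suffice to reach the target.

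Our results are the sharp skewness–distance bound (Theorem 3.1), its matching example (Theorem 3.2), the trade-off between the two objectives (Theorem 3.3 and Corollary 3.4), and the step count (Proposition 3.5).

## 2 Setup and Scope

### 2.1 Dually flat geometry

A family $M$ is given by a smooth potential $f$ with positive definite Hessian on an open convex set $\eta(M)\subset\mathbb R^d$ of expectation parameters. The natural parameter is $\theta=\nabla f(\eta)$, the dual potential is $\psi(\theta)=\langle\theta,\eta\rangle-f(\eta)$, and the metric is $g=\nabla^2f$. The canonical divergence

$$K(x,z)=f(\eta_x)+\psi(\theta_z)-\langle\eta_x,\theta_z\rangle\ \ge 0$$

equals $\mathrm{KL}(x\Vert z)$ in an exponential family. The *$m$-geodesic* between two points is the straight segment in $\eta$, and the *$e$-geodesic* is the straight segment in $\theta$.

**Definition 2.1 (Biconvex family).** $M$ is *biconvex* if $\theta(M)$ is also convex, so that both geodesics exist for every pair.

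### 2.2 Skewness and distance

The *skewness* of $M$ is

$$\kappa=\sup_{x\in M}\ \sup_{v\ne0}\frac{|\nabla^3f(\eta_x)[v,v,v]|}{g_x(v,v)^{3/2}}.$$

The distance $\delta(p,q)$ is the infimum of the lengths of curves in $M$ from $p$ to $q$. We set $D=\sup\delta$ and $R^*(M)=\sup_{p\ne q}R_m(p,q)$. We also write

$$\operatorname{shc}y=\frac{\sinh y}{y},\qquad \varpi=\frac{\Gamma(1/4)^2}{2\sqrt{2\pi}}=2.622\ldots$$

The function $\operatorname{shc}$ is increasing on $(0,\infty)$.

**Scope.** We assume $0<\kappa<\infty$, since $\kappa=0$ gives $R_m\equiv1$. The upper bounds need neither completeness nor a probabilistic model. The lower bounds are realized by exponential families.

## 3 Sharp Inefficiency Bounds

### 3.1 One objective: the exponent 1/8

**Theorem 3.1 (Skewness–distance bound).** For distinct $p,q\in M$ and $\tau=\kappa\,\delta(p,q)$,

$$R_m(p,q)\le\min\big\{\operatorname{shc}(\tau/4),\ \varpi\operatorname{shc}(\tau/8)\big\}.$$

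Hence $R^*(M)$ obeys the same bound with $\tau=\kappa D$. If $M$ is biconvex, the bound also holds for $R_e$.

The right side is smaller than $e^{\tau/2}$ for every $\tau>0$. The pairwise form also applies to families of infinite diameter.

**Intuition.** The length of the $m$-geodesic is controlled by the Jensen gap of $f$ along it. That gap is at most an average of $K(p,z)$ and $K(q,z)$ for *any* point $z$. Taking $z$ near the middle of a shortest path means that divergences only grow over half the distance. Full proof: Appendix B.

The *gamma–Gaussian family* (see Casalis 1996) is the family of laws of $(Y,X)$, where $Y$ is exponential with mean $W>0$ and $X\mid Y\sim N(\xi Y,Y)$ with $\xi\in\mathbb R$.

**Theorem 3.2 (Matching example).** The gamma–Gaussian family has $\kappa=2$, and any two distinct members with the same $W$ satisfy $R_m=\operatorname{shc}(\tau/8)$. For every $D>0$ it has an open subfamily $M_D$ with convex expectation domain, skewness $2$, diameter $D$, and

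$$R^*(M_D)\ge\operatorname{shc}(\kappa D/8).$$

**Intuition.** The family is a hyperbolic plane in which the $m$-geodesics $W=\mathrm{const}$ are horocycles. Full proof: Appendix C.

The two theorems determine the best skewness–diameter bound within the factor $\varpi$. They also show that the worst excess $R^*-1$ is $\Theta((\kappa D)^2)$ as $\kappa D\to0$, and that bounded skewness allows $R^*=\infty$ already at $d=2$.

### 3.2 Both objectives: the exponent (√3−1)/8

For $\rho\in[0,1]$ and $a,b\ge0$, define

$$s(\rho)=1-\rho+\sqrt{1-\rho^2},\qquad \mathcal N(a,b)=\max_{0\le\rho\le1}\big[s(\rho)\,a+s(1-\rho)\,b\big].$$

Then $\mathcal N(a,0)=2a$. By concavity and symmetry, $\mathcal N(a,a)=2s(\tfrac12)a=(1+\sqrt3)a$.

**Theorem 3.3 (Trade-off between the dual geodesics).** There is an absolute constant $C$ such that the following hold for all $a,b\ge0$.

1. In a biconvex family, every pair with $\kappa L_m\ge e^a$ and $\kappa L_e\ge e^b$ satisfies $\kappa\delta\ge4\mathcal N(a,b)-C$.
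2. Some five-dimensional regular exponential family contains a pair with $\kappa L_m\ge e^a$, $\kappa L_e\ge e^b$ and $\kappa\delta\le4\mathcal N(a,b)+C$.

**Corollary 3.4 (The better objective).** For $\tau\ge1$, the supremum of $\min(R_m,R_e)$ over biconvex families and pairs with $\kappa\delta\le\tau$ is

$$\Theta\big(e^{(\sqrt3-1)\tau/8}/\tau\big).$$

**Intuition.** When the forward and reverse divergences from a fixed point are both large, their gradients are nearly orthogonal. Their logarithms therefore behave like Cartesian coordinates. A long $m$-geodesic forces every curve from $p$ to $q$ through a point $z$ with $K(p,z)$ and $K(q,z)$ both large. A long $e$-geodesic forces a second such point for the reversed divergence. The two points cut the curve into three legs. When $a=b$, their least total length is proportional to

$$\min_w\Big[w+2\sqrt{1+(1-w)^2}\Big]=1+\sqrt3,$$

the length of the Steiner tree of a unit square. Our construction realizes these three legs. Full proofs: Appendices D and E.

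### 3.3 Operational meaning: a fixed KL cap

**Proposition 3.5 (Step count).** Let $\kappa=2$ and $\varepsilon>0$. Consider sequences $p=x_0,\dots,x_n=q$ with $K(x_k,x_{k+1})\le\varepsilon$ for all $k$.

1. If the sequence lies on the $m$-geodesic, then $n\ge L_m/(\varepsilon+\sqrt{2\varepsilon})$. In a biconvex family the same holds for the $e$-geodesic, with $L_e$.
2. Some sequence has $n\le1+\delta(p,q)/\big(2\operatorname{arsinh}(\sqrt\varepsilon/2)\big)$.

Exact forward-KL trust-region iterates stay on the $m$-geodesic (Sharon and Kuhnle 2026, Lemma F.1). On the pairs of Theorem 3.2 they therefore need at least $4\sinh(\delta/4)/(\varepsilon+\sqrt{2\varepsilon})$ steps, for every $\varepsilon$. Full proof: Appendix F.

## 4 Summary

The exponential in the skewness–diameter bound is necessary, and its correct exponent is $1/8$. Choosing freely between the two KL objectives lowers the exponent in $\kappa\delta$ only to $(\sqrt3-1)/8$. Both worst cases occur in fixed dimension. We have not determined the exact constant between $1$ and $\varpi$ in (I), nor the least dimension in which the trade-off of Theorem 3.3 is attained.

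---

## Appendix A. Standing facts

We use the following standard facts (Amari and Nagaoka 2000).

**(F1) Duality.** Exchanging $(\eta,f)$ with $(\theta,\psi)$ preserves $g$ and $\kappa$. It swaps the two geodesics and the two arguments of $K$.

**(F2) Scaling.** Multiplying either potential by $N>0$ multiplies lengths by $\sqrt N$ and divides $\kappa$ by $\sqrt N$. It preserves $\kappa\delta$, $\kappa L_m$ and $\kappa L_e$. **In Appendices B and D we normalize $\kappa=2$.**

**(F3) Gradients.** Fix $x$. In the $\eta$-chart, the Riemannian gradients of $K(x,\cdot)$ and $K(\cdot,x)$ at $z$ are

$$U=\eta_z-\eta_x,\qquad V=g_z^{-1}(\theta_z-\theta_x).$$

They satisfy $g(U,V)=K(x,z)+K(z,x)$.

**(F4) Covariant derivative.** Along a curve $c$, the Levi-Civita derivative in the $\eta$-chart is $\nabla_{\dot c}Y=\dot Y+HY$, where $H=\frac12g^{-1}\dot g$. Thus $g(Hu,v)=\frac12\nabla^3f[\dot c,u,v]$. A symmetric trilinear form on a Euclidean space attains its norm on the diagonal (Banach 1938). Hence $\|H\|\le1$ when $\kappa\le2$ and $\|\dot c\|=1$.

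**(F5) Regular families.** A full minimal exponential family is *regular* if its natural parameter space is open. Its expectation domain is then the interior of the convex support of the sufficient statistic (Barndorff-Nielsen 1978). It is therefore biconvex.

We also need an elementary implication for $r\ge0$:

$$r-\log(1+r)\le P\quad\Longrightarrow\quad r\le P+\sqrt{2P}.\tag{1}$$

Indeed, $y=\log(1+r)$ satisfies $y^2/2\le e^y-1-y\le P$, and $r\le P+y$.

## Appendix B. The skewness–distance bound

### B.1 Growth of the divergence

**Lemma B.1.** For all $x,z\in M$, $\ K(x,z)+K(z,x)\le4\sinh^2(\delta(x,z)/2)$.

*Proof.* Let $c:[0,\ell]\to M$ be a unit-speed curve from $x$ to $z$, and evaluate $U,V$ along it. In coordinates, $\dot U=\dot c$ and $\dot V=\dot c-2HV$. By (F4),

$$\nabla_{\dot c}U=\dot c+HU,\qquad\nabla_{\dot c}V=\dot c-HV.\tag{2}$$

So $\nabla_{\dot c}(U+V)=2\dot c+H(U-V)$ and $\nabla_{\dot c}(U-V)=H(U+V)$. Both fields vanish at time $0$, so $y=\|U+V\|$ satisfies

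$$y(t)\le2t+\int_0^t\!\!\int_0^{t'}y(t'')\,dt''\,dt'.$$

Iterating gives $y(t)\le2(t+t^3/3!+\cdots)=2\sinh t$. By (F3), $K(x,z)+K(z,x)\le\int_0^\ell y\le4\sinh^2(\ell/2)$. Take the infimum over $c$. ∎

### B.2 The Jensen gap

Fix $p\ne q$ with $m$-geodesic $\gamma:[0,1]\to M$. Put $u(t)=t(1-t)$ and

$$J(t)=(1-t)f(\eta_p)+tf(\eta_q)-f(\eta_{\gamma(t)}).$$

Then $J$ is smooth on $[0,1]$, vanishes at both ends, and satisfies $-J''=\|\dot\gamma\|^2$.

**Lemma B.2 (Balance point).** For every $t\in(0,1)$, every curve from $p$ to $q$ contains a point $z$ with

$$(1-t)K(p,z)=tK(q,z)\ge J(t)/2.$$

*Proof.* The function $(1-t)K(p,\cdot)-tK(q,\cdot)$ is negative at $p$ and positive at $q$, so it vanishes at some $z$ on the curve. The definition of $K$ gives

$$(1-t)K(p,z)+tK(q,z)=J(t)+K(\gamma(t),z)\ge J(t).\qquad∎$$

**Lemma B.3 (Length from the gap).** Let $0<\lambda\le\frac12$ and suppose $J\le Su^\lambda$ on $[0,1]$. Then $L_m^2\le16S/\lambda$. If $\lambda=\frac12$, then $L_m^2\le2\varpi^2S$.

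*Proof.* Take the concave weight $\omega=u^{1-\lambda/2}$ and let $I=\int_0^1\omega^{-1}$. Cauchy–Schwarz and integration by parts give

$$\frac{L_m^2}{I}\le\int_0^1(-J'')\,\omega=\int_0^1J\,(-\omega'')\le S\int_0^1u^\lambda(-\omega'')=S\int_0^1\big(-(u^\lambda)''\big)\,\omega.$$

All boundary terms are $O(u^{\lambda/2})$ and so vanish. Next,

$$-(u^\lambda)''=\lambda(1-\lambda)u^{\lambda-2}-2\lambda(1-2\lambda)u^{\lambda-1}\le\lambda(1-\lambda)\,\omega^{-2}.$$

Hence $L_m^2\le\lambda(1-\lambda)I^2S$. Since $1/u=1/t+1/(1-t)$, we have $\omega^{-1}\le t^{\lambda/2-1}+(1-t)^{\lambda/2-1}$, so $I\le4/\lambda$. For $\lambda=\frac12$, the Beta integral gives $I=\Gamma(1/4)^2/\sqrt\pi=2\sqrt2\,\varpi$. ∎

### B.3 Proof of Theorem 3.1

With our normalization, $\tau=2\delta$.

*Step 1: the first bound.* By Cauchy–Schwarz and Lemma B.1,

$$L_m^2\le\int_0^1(-J'')=K(p,q)+K(q,p)\le4\sinh^2(\delta/2).$$

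This says $R_m\le\operatorname{shc}(\tau/4)$.

*Step 2: the second bound.* Take a curve of length $\ell$ from $p$ to $q$ and fix $t\in(0,1)$. The point $z$ of Lemma B.2 cuts the curve into pieces of lengths $\ell_1+\ell_2=\ell$. By Lemma B.1,

$$J(t)\le2\sqrt{u\,K(p,z)K(q,z)}\le8\sqrt u\,\sinh\frac{\ell_1}2\sinh\frac{\ell_2}2\le8\sqrt u\,\sinh^2\frac\ell4.$$

The last step uses log-concavity of $\sinh$. Let $\ell\downarrow\delta$ and apply Lemma B.3 with $\lambda=\frac12$. We get $L_m\le4\varpi\sinh(\delta/4)$, which says $R_m\le\varpi\operatorname{shc}(\tau/8)$.

The claim for $R^*$ follows by monotonicity, and the claim for $R_e$ by (F1). ∎

## Appendix C. The two-parameter example

### C.1 Adding a coordinate

**Lemma C.1 (Extension).** Let $F$ be a potential with Hessian metric $g_F$ and skewness at most $2$. Let $\Lambda$ be a positive affine function on its domain with $(d\log\Lambda)^2\le g_F$, and let $\mu\ge0$. Adjoin a coordinate $y\in\mathbb R$ and put $\zeta=y/\Lambda$. Then

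$$\widetilde F=F-\mu\log\Lambda+\frac{y^2}{2\Lambda}$$

has Hessian metric $g_F+\mu(d\log\Lambda)^2+\Lambda\,d\zeta^2$ and skewness at most $2$.

*Proof.* Differentiate along a straight line and write $r=\Lambda'/\Lambda$. The second derivative of $y^2/(2\Lambda)$ is $\Lambda\zeta'^2$. The quantity $\Lambda^2\zeta'=y'\Lambda-y\Lambda'$ is constant, so the third derivative is $-3r\Lambda\zeta'^2$. The second and third derivatives of $-\mu\log\Lambda$ are $\mu r^2$ and $-2\mu r^3$.

Put $n=\sqrt{F''}\ge|r|$ and $k=\mu r^2+\Lambda\zeta'^2$. Then $\widetilde F''=n^2+k$ and

$$|\widetilde F'''|\le2n^3+3nk\le2(n^2+k)^{3/2},$$

where the last inequality holds by convexity in $k$. ∎

### C.2 Proof of Theorem 3.2

*Step 1: the geometry.* The sufficient statistic is $(Y,X)$, with

$$\theta=\Big(-\frac1W-\frac{\xi^2}2,\ \xi\Big),\qquad\eta=(W,\xi W),\qquad f=-\log\eta_1+\frac{\eta_2^2}{2\eta_1}-1.$$

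Lemma C.1 gives $\kappa\le2$ and $g=(d\log W)^2+W\,d\xi^2$. The value $2$ is attained at every point, along the line $\xi=\mathrm{const}$. With $\sigma=2/\sqrt W$, the metric becomes the hyperbolic metric $4(d\xi^2+d\sigma^2)/\sigma^2$. Thus

$$\cosh\frac{\delta(p,q)}2=1+\frac{(\xi_p-\xi_q)^2+(\sigma_p-\sigma_q)^2}{2\sigma_p\sigma_q}.\tag{3}$$

*Step 2: the ratio.* If $W_p=W_q$, then $W$ is constant on the $m$-geodesic. By (3), $L_m=2|\xi_p-\xi_q|/\sigma=4\sinh(\delta/4)$. Hence $R_m=\operatorname{shc}(\tau/8)$.

*Step 3: finite diameter.* Let $M_D$ be the open ball of radius $D/2$ about $(\xi,\sigma)=(0,1)$. Hyperbolic balls are geodesically convex, so distances within $M_D$ are still given by (3), and its diameter is $D$. By (3), its expectation domain is

$$\big\{\eta_1>0:\ \eta_2^2/\eta_1+\eta_1+4-4\sqrt{\eta_1}\cosh(D/4)<0\big\},$$

a sublevel set of a convex function. The pairs $(\xi,\sigma)=(\pm\sin\phi,\cos\phi)$ lie symmetrically on a geodesic through the center and share the same $W$. Those inside $M_D$ realize every distance in $(0,D)$. Step 2 completes the proof. ∎

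## Appendix D. The trade-off inequality

In this appendix $M$ is biconvex.

### D.1 Near-orthogonality of the two divergences

For $0<\alpha\le1$ define

$$h_\alpha(P)=\int_0^P\frac{dv}{v+\sqrt{2v}+2/\alpha}.$$

**Lemma D.1.** Fix $x\in M$ and $\alpha,\beta\in(0,1]$.

1. For $P>0$, $\ \alpha h_\alpha(P)\ge\alpha\log P-3$.
2. The functions $h_\alpha(K(x,\cdot))$ and $h_\beta(K(\cdot,x))$ are $1$-Lipschitz for $\delta$.
3. If $\alpha^2+\beta^2=1$, then $\alpha h_\alpha(K(x,\cdot))+\beta h_\beta(K(\cdot,x))$ is also $1$-Lipschitz.

*Proof.* *Part 1.* Put $k=2/\alpha\ge2$ and substitute $v=y^2$. Then

$$h_\alpha(P)=\log\frac{P+\sqrt{2P}+k}{k}-\int_0^{\sqrt P}\frac{\sqrt2\,dy}{y^2+\sqrt2\,y+k}\ge\log P-\log\frac2\alpha-\frac\pi2.$$

Multiply by $\alpha$ and use $\alpha\log(2/\alpha)\le2/e$.

*Part 2.* Fix $z\ne x$, and let $P=K(x,z)$, $Q=K(z,x)$ and $r=\|U\|_z$. Consider $\varphi(t)=f(\eta_z-tU)$ on $[0,1]$. The skewness bound says that $(\varphi'')^{-1/2}$ is $1$-Lipschitz, so $\varphi''(t)\ge r^2/(1+tr)^2$. Therefore

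$$P=\int_0^1(1-t)\varphi''(t)\,dt\ge r-\log(1+r).$$

By (1), $\|U\|\le P+\sqrt{2P}$. The same argument on the $e$-geodesic gives $\|V\|\le Q+\sqrt{2Q}$. Setting $c_1=h_\alpha'(P)$ and $c_2=h_\beta'(Q)$, we obtain

$$c_1\|U\|\le1-2c_1/\alpha,\qquad c_2\|V\|\le1-2c_2/\beta.\tag{4}$$

By (F3), the left sides are the norms of the two gradients. At $z=x$ both gradients vanish.

*Part 3.* The right sides of (4) lie in $[0,1]$, so they also bound the squares of the left sides. Moreover $g(U,V)=P+Q$, $c_1P\le1$ and $c_2Q\le1$. Hence

$$\|\alpha c_1U+\beta c_2V\|^2\le(\alpha^2-2\alpha c_1)+(\beta^2-2\beta c_2)+2\alpha\beta(c_1+c_2)\le1.\qquad∎$$

### D.2 The three-leg bound

**Proposition D.2.** For distinct $p,q$ and every $\rho\in[0,1]$,

$$s(\rho)\log L_m^2+s(1-\rho)\log L_e^2\le\delta(p,q)+34.$$

*Proof.* By continuity we may assume $0<\rho<1$. Set

$$\alpha=\sqrt{1-\rho^2},\qquad\beta=\rho,\qquad\alpha'=1-\rho,\qquad\beta'=\sqrt{1-(1-\rho)^2}.$$

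These satisfy $\alpha^2+\beta^2=\alpha'^2+\beta'^2=\beta+\alpha'=1$, with $\alpha\ge\alpha'$ and $\beta'\ge\beta$. Put

$$s_m=\alpha+\alpha'=s(\rho),\quad s_e=\beta+\beta'=s(1-\rho),\quad\lambda_m=\frac{\alpha'}{s_m},\quad\lambda_e=\frac{\beta}{s_e}.$$

Both $\lambda_m$ and $\lambda_e$ lie in $(0,\frac12]$.

*Step 1: two points on every curve.* There is $t\in(0,1)$ with $J(t)\ge\lambda_mL_m^2\,u(t)^{\lambda_m}/32$, since otherwise Lemma B.3 would give $L_m^2\le L_m^2/2$. Take any curve from $p$ to $q$, of length $\ell$, and let $z$ be its balance point for this $t$ (Lemma B.2). Because $\alpha\ge\alpha'$,

$$\alpha\log K(p,z)+\alpha'\log K(q,z)\ge s_m\log\frac{J(t)}2-\alpha'\log u(t)\ge s_m\log\frac{\lambda_mL_m^2}{64}.$$

We have $s_m\le(1+\sqrt2)\sqrt{\alpha'}$, so $\lambda_m\ge s_m/6$. Since $s_m\le2$, it follows that $s_m\log(64/\lambda_m)\le s_m\log(384/s_m)<11$. Thus

$$\alpha\log K(p,z)+\alpha'\log K(q,z)\ge s_m\log L_m^2-11.\tag{5}$$

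By (F1), the same argument gives a point $z'$ on the curve with

$$\beta\log K(z',p)+\beta'\log K(z',q)\ge s_e\log L_e^2-11.\tag{6}$$

The derivations of (5) and (6) do not depend on which endpoint carries the larger weight. Both inequalities therefore also hold with $p$ and $q$ exchanged. Reversing the curve if necessary, we may assume that it visits $p,z,z',q$ in this order.

*Step 2: one Lipschitz function per leg.* Define

$$\begin{aligned}
F_1&=\alpha h_\alpha(K(p,\cdot))+\beta h_\beta(K(\cdot,p)),\\
F_2&=\beta h_\beta(K(\cdot,p))-\alpha'h_{\alpha'}(K(q,\cdot)),\\
F_3&=-\alpha'h_{\alpha'}(K(q,\cdot))-\beta'h_{\beta'}(K(\cdot,q)).
\end{aligned}$$

The functions $F_1$ and $F_3$ are $1$-Lipschitz by Lemma D.1(3). So is $F_2$, by Lemma D.1(2) and $\beta+\alpha'=1$. As $F_1(p)=F_3(q)=0$,

$$\begin{aligned}
\ell&\ge F_1(z)+\big[F_2(z')-F_2(z)\big]-F_3(z')\\
&=\alpha h_\alpha(K(p,z))+\alpha'h_{\alpha'}(K(q,z))+\beta h_\beta(K(z',p))+\beta'h_{\beta'}(K(z',q)).
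\end{aligned}$$

*Step 3: assemble.* Lemma D.1(1), (5) and (6) give $\ell\ge s_m\log L_m^2+s_e\log L_e^2-34$. Take the infimum over curves. ∎

*Proof of Theorem 3.3(1).* With $\kappa=2$, the hypotheses read $\log L_m^2\ge2a-\log4$ and $\log L_e^2\ge2b-\log4$. Maximizing over $\rho$ in Proposition D.2 gives $\delta\ge2\mathcal N(a,b)-34-4\log4$. ∎

## Appendix E. The five-parameter construction

### E.1 The family

Fix $\mu>0$. On the open convex set

$$\Omega=\{\theta\in\mathbb R^5:\ \theta_1+\theta_4^2/2<0,\ \ \theta_2+\theta_4^2/2<0,\ \ \theta_3<0\}$$

introduce

$$\xi=\theta_4,\quad W_i=\frac1{-\theta_i-\xi^2/2}\ \ (i=1,2),\quad W_3=-\frac1{\theta_3},\quad\Lambda=-\theta_2-\theta_3,\quad\zeta=\frac{\theta_5}\Lambda.$$

Then $(W_1,W_2,W_3,\xi,\zeta)$ is a global chart onto $(0,\infty)^3\times\mathbb R^2$, and $\Lambda=1/W_2+1/W_3+\xi^2/2$. Define

$$\psi(\theta)=\sum_{i=1}^3\log W_i-\mu\log\Lambda+\frac{\theta_5^2}{2\Lambda}.$$

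**Lemma E.1.** The potential $\psi$ has $\kappa=2$. Its metric $g$ satisfies $\bar g\le g\le(1+\mu)\bar g$, where

$$\bar g=\sum_{i=1}^3(d\log W_i)^2+(W_1+W_2)\,d\xi^2+\Lambda\,d\zeta^2.$$

For $N=1/(2\mu)$, the function $N\psi$ is, up to an additive constant, the log-partition function of a regular exponential family.

*Proof.* *Metric and skewness.* Apply Lemma C.1 to $-\sum_i\log W_i$ with the affine function $W_1+W_2$ and no extra logarithmic term. The resulting potential

$$f_0(W,X)=-\sum_i\log W_i+\frac{X^2}{2(W_1+W_2)}$$

has skewness at most $2$. With $\xi=X/(W_1+W_2)$, its metric is $g_0=\sum_i(d\log W_i)^2+(W_1+W_2)\,d\xi^2$. Its gradient is $(\theta_1,\dots,\theta_4)$, and its Legendre dual is $\psi_0=\sum_i\log W_i-3$. By (F1), $\psi_0$ has the same metric and skewness.

The function $\Lambda$ is affine in $\theta$, and the squared $g_0$-norm of $d\Lambda$ is

$$\frac1{W_2^2}+\frac1{W_3^2}+\frac{\xi^2}{W_1+W_2}\le\Big(\frac1{W_2}+\frac1{W_3}+\frac{\xi^2}2\Big)^2=\Lambda^2.$$

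So $(d\log\Lambda)^2\le g_0$, and Lemma C.1 applies to $\psi_0$. It gives $\kappa\le2$ and $g=\bar g+\mu(d\log\Lambda)^2\le(1+\mu)\bar g$. The $\theta_1$ direction attains skewness $2$.

*Realization.* On points $(y_1,y_2,y_3,x,v)\in(0,\infty)^3\times\mathbb R^2$, take the base measure

$$(y_1y_2y_3)^{N-1}\,\frac{e^{-x^2/(2(y_1+y_2))}}{\sqrt{2\pi(y_1+y_2)}}\ dy\,dx\,dv$$

and the sufficient statistic $(y_1,\ y_2+v^2/2,\ y_3+v^2/2,\ x,\ \sqrt N\,v)$. Integrating in $x$, then $y$, then $v$, the partition function equals

$$\Gamma(N)^3\,(W_1W_2W_3)^N\sqrt{2\pi/\Lambda}\ e^{N\theta_5^2/(2\Lambda)}$$

on $\Omega$ and is infinite elsewhere. The family is minimal because $g$ is positive definite. ∎

By (F2) we may compute with $\psi$ in place of $N\psi$. By (F5) the family is biconvex.

### E.2 Proof of Theorem 3.3(2)

Adding $1$ to both $a$ and $b$ changes $\mathcal N$ by at most $4$, so we may assume $a,b>0$. Put $A=2a$, $B=2b$ and $\mu=1/(\mathcal N(A,B)+3)$.

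*Step 1: the leg lengths.* For $0\le w\le\min(A,B)$ let

$$\ell_1=\sqrt{A^2+(B-w)^2},\quad\ell_2=\sqrt{B^2+(A-w)^2},\quad\rho_1=\frac{B-w}{\ell_1},\quad\rho_2=\frac{A-w}{\ell_2}.$$

The sum $\rho_1+\rho_2$ exceeds $1$ at $w=0$ and is less than $1$ at $w=\min(A,B)$. Fix $w$ where it equals $1$. We have $\ell_1=\sqrt{1-\rho_1^2}\,A+\rho_1(B-w)$ and $\ell_2=\sqrt{1-\rho_2^2}\,B+\rho_2(A-w)$. Adding these,

$$\ell_1+w+\ell_2=s(\rho_1)A+s(1-\rho_1)B\le\mathcal N(A,B).\tag{7}$$

*Step 2: a short path.* Join the following points by segments that are straight in the displayed coordinates.

| Point | $\log W_1$ | $\log W_2$ | $\log W_3$ | $\xi$ | $\zeta$ | $\bar g$-length from previous point |
|---|---|---|---|---|---|---|
| $p$ | $A$ | $w-B$ | $w$ | $1$ | $0$ | |
| | $0$ | $0$ | $w$ | $1$ | $0$ | $\ell_1$ |
| | $0$ | $0$ | $w$ | $0$ | $0$ | $\sqrt2$ |
| | $0$ | $w$ | $w$ | $0$ | $0$ | $w$ |
| | $0$ | $w$ | $w$ | $0$ | $e^{w/2}$ | $\sqrt2$ |
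| $q$ | $0$ | $A$ | $w-B$ | $0$ | $e^{w/2}$ | $\ell_2$ |

The two entries $\sqrt2$ come from $W_1+W_2=2$ and from $\Lambda=2e^{-w}$. By (7) and Lemma E.1,

$$\delta(p,q)\le\sqrt{1+\mu}\,\big(\mathcal N(A,B)+3\big)\le2\mathcal N(a,b)+4.$$

Hence $\kappa\delta\le4\mathcal N(a,b)+8$.

*Step 3: the $e$-geodesic is long.* The function $\Lambda$ is affine in $\theta$ and is at least $e^{B-w}$ at both endpoints. It is therefore at least $e^{B-w}$ on the whole $e$-geodesic. Since $g\ge\Lambda\,d\zeta^2$,

$$L_e\ge e^{(B-w)/2}\,|\zeta_q-\zeta_p|=e^b.$$

*Step 4: the $m$-geodesic is long.* Differentiating $\psi$ gives $\eta_1=W_1$, $\eta_2=W_2+\mu/\Lambda+\zeta^2/2$ and $\eta_5=\zeta$. So

$$W_1+W_2+\mu/\Lambda=\eta_1+\eta_2-\eta_5^2/2$$

is concave in $\eta$. It is at least $e^A$ at both endpoints, hence on the whole $m$-geodesic. As $1/\Lambda\le W_2$, we get $(1+\mu)(W_1+W_2)\ge e^A$ there. Since $g\ge(W_1+W_2)\,d\xi^2$ and $\mu\le\frac13$,

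$$L_m\ge\frac{e^{A/2}}{\sqrt{1+\mu}}\,|\xi_q-\xi_p|\ge\frac{e^a}2.$$

As $\kappa=2$, all three required inequalities hold. ∎

### E.3 Proof of Corollary 3.4

*Upper bound.* Normalize $\kappa=2$. Proposition D.2 at $\rho=\frac12$ gives $(1+\sqrt3)\log(L_mL_e)\le\delta+34$. So for $\kappa\delta\ge1$,

$$\min(R_m,R_e)\le\sqrt{R_mR_e}=O\Big(\operatorname{shc}\big((\sqrt3-1)\kappa\delta/8\big)\Big).$$

For $\kappa\delta\le1$, Theorem 3.1 gives the same estimate. Monotonicity of $\operatorname{shc}$ lets us replace $\kappa\delta$ by $\tau$.

*Lower bound.* For $\tau\ge C$, apply Theorem 3.3(2) with $a=b=(\sqrt3-1)(\tau-C)/8$. Then $\kappa\delta\le\tau$, and both ratios are at least $e^a/\tau$. For $1\le\tau\le C$, use $R_m,R_e\ge1$. ∎

## Appendix F. Operational cost

*Proof of Proposition 3.5.* Restrict $f$ to the line containing the $m$-geodesic. This gives a one-dimensional family with the same divergence, the same arc length, and skewness at most $2$.

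Move away from a point $x$ of this line at unit speed. Then $U$ and $V$ are nonnegative multiples of $\dot c$. By (2), each multiplier $y$ satisfies $y'\ge1-y$ and $y(0)=0$, so $y(t)\ge1-e^{-t}\ge t/(1+t)$. By (F3), both divergences between the ends of an arc of length $\ell$ are at least $\ell-\log(1+\ell)$. By (1), a capped step covers length at most $\varepsilon+\sqrt{2\varepsilon}$. This proves part 1 for $L_m$, and (F1) gives it for $L_e$.

For part 2, cut a nearly shortest curve into pieces of length at most $2\operatorname{arsinh}(\sqrt\varepsilon/2)$ and apply Lemma B.1. ∎

## Appendix G. Related Work

**Natural gradient inefficiency.** The closest work is Sharon and Kuhnle (2026), who introduced the skewness–diameter bound sharpened here. We follow their use of Banach's theorem to control the change of the metric. The weighted Cauchy–Schwarz step of Lemma B.3 parallels their argument for categorical families. The bound on a dual geodesic's length by the square root of the symmetrized divergence is known (see Nielsen 2024). The identity in Lemma B.2 is the Bregman centroid identity (Banerjee et al. 2005).

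**Self-concordant geometry.** Bounded skewness is the self-concordance inequality of Nesterov and Nemirovskii (1994). The estimate $P\ge r-\log(1+r)$ and calculations like Lemma C.1 are standard in that theory. Nesterov and Todd (2002) studied the associated Riemannian distance and its comparison with local norms. Nesterov and Nemirovski (2008) compared central paths with geodesics in terms of the barrier parameter, which we do not assume bounded. Hildebrand (2020) obtained optimal comparisons between segment length and *Hilbert* distance for centro-affine metrics with bounded cubic form.

**Annealing paths.** Gelman and Meng (1998) showed that the geometric path between distant normal distributions is far costlier than a path that inflates the variance. The normal log-partition function is, up to scaling and affine changes, the potential $f$ of Appendix C. So the horocycle mechanism in Theorem 3.2 is theirs in dual form, and Theorem 3.1 shows that their example is extremal for $R_e$ within the factor $\varpi$. Grosse, Maddison and Salakhutdinov (2013) proposed the $m$-geodesic as an alternative annealing path. Theorem 3.3 measures what a choice between the two can guarantee.

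**Skewness and curvature.** Cortés Oyarce and Petrache (2026) show that sectional curvature is at least $-\kappa^2/16$ in two-parameter exponential families and can reach $-\kappa^2/4$ in higher dimensions. Horocycles at these two curvatures have length-to-distance ratios $\operatorname{shc}(\tau/8)$ and $\operatorname{shc}(\tau/4)$. Theorem 3.1 shows that the two-dimensional rate nevertheless governs $m$-geodesics in every dimension.
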